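# Bayesian Deep Ensembles Must Be Lazy

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Lakshminarayanan and Teh showed that a random untrainable function, together with perturbed labels, turns a wide deep ensemble into a Gaussian process posterior. Their argument needs the lazy regime, in which training is kernel regression. We ask whether the same construction can be Bayesian with a learner that adapts its features, and prove that it cannot. An ensemble whose members see only Gaussian-perturbed labels can equal a posterior only if the prior is Gaussian, whatever the width, architecture or optimiser. Our main result is a quantitative converse for ensembles that add an untrainable draw from the prior. For any prior of finite variance and any learner, the advantage of Bayesian inference over kernel regression is at most 7/6 times the ensemble's departure from the posterior, summed over successive doublings of the noise variance. For bounded priors we prove a similar bound along the learning curve. No constant depends on the dimension or the sample size. As a by-product we obtain a dimension-free stability bound for the Shannon–Stam inequality along the heat flow, which needs neither log-concavity nor a spectral gap.

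## 1 Introduction

Let $f$ be a real-valued function drawn from a prior $P$. At inputs $\mathcal X=(x_1,\dots,x_N)$ we observe labels
$$Y=f(\mathcal X)+Z,\qquad Z\sim\mathcal N(0,sI),\quad s=\sigma^2>0.$$
A deep ensemble [2] describes its uncertainty about $f$ by training several randomised *baselearners* on these data. We call the ensemble Bayesian if each baselearner is a sample from the posterior of $f$ given $Y$.

He et al. [1] made wide ensembles Bayesian. They add an untrainable function to each network, chosen so that the sum starts as a Gaussian process (GP) whose covariance is the Neural Tangent Kernel (NTK) [4]. They then train on perturbed labels, following Osband et al. [3]. At infinite width the outcome is a sample from the GP posterior, which they call the NTKGP. They list their reliance on lazy training [5] as a limitation of the analysis.

The construction itself makes sense for every prior and every learner, and the randomised prior functions of [3] use it with finite networks. One might therefore hope to pair a non-Gaussian prior that rewards feature learning with a learner that performs it, and still obtain the posterior. In this work we show that the limitation belongs to the construction. If the ensemble stays close to the posterior as information accumulates, then kernel regression is close to Bayes-optimal, and the learner is close to kernel regression.

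Earlier work gives sufficient conditions for exactness, namely linear models [3, 6] and the NTK limit [1, 7]. Ciosek et al. [8] allow any learner, but their comparison with the posterior is one-sided: errors in fitting a prior draw are conservative estimates of the posterior variance. Lee et al. [9] show that gradient training misses the posterior for one non-Gaussian family, the scale mixtures. The role of Gaussianity in the factorisation of posteriors is studied in [10]. We know of no earlier converse that covers all priors and all learners.

A second related subject is the inequality of Stam [11], which in the form given by Verdú and Guo [12] compares the estimation errors of two independent signals with that of their sum. The stability bounds we know for it and for its entropic form assume a spectral gap or log-concavity [13–17]. Such assumptions exclude sparse and multimodal priors, or give poor constants for them, and these are the priors for which feature learning helps. Without assumptions, stability at a single noise level is false [16]. We avoid this obstacle by comparing each noise level with its double.

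## 2 Randomised Prior Background

Except in Proposition 1, the prior is jointly measurable and has finite second moments. We centre it and write $\Theta(x,x')=\mathbb E f(x)f(x')$. In [1] this covariance is the NTK. The posterior mean and the kernel ridge regressor are
$$m(Y)=\mathbb E[f\mid Y],\qquad \ell(Y)=\Theta_{\cdot\mathcal X}(\Theta_{\mathcal X\mathcal X}+sI)^{-1}Y .$$

We use two notions of error.

- **On-sample:** $\mathcal X$ is fixed and $\|g\|^2=\sum_n g(x_n)^2$.
- **Test:** the inputs are i.i.d. from a law $\mu$, independently of $f$. Here $\|g\|^2=\int g^2\,d\mu$, and expectations also average over $\mathcal X$.

In either case, let $R_{\rm Bayes}=\mathbb E\|f-m\|^2$ and $R_{\rm ker}=\mathbb E\|f-\ell\|^2$, and define the *gain*
$$\mathcal G=R_{\rm ker}-R_{\rm Bayes}=\mathbb E\|m(Y)-\ell(Y)\|^2 .$$
Among predictors that are affine in $Y$, the best is $\ell$. Hence $\mathcal G$ is the most that feature learning can gain over the best fixed kernel.

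We consider two classes of ensembles. In a *label-perturbed ensemble*, a baselearner is
$$\hat f=\mathcal A(Y-Z',\xi),\qquad Z'\sim\mathcal N(0,\tau^2I),\quad\tau>0. \tag{1}$$
Here $\mathcal A$ is any measurable map. The seed $\xi$ holds all other randomness and is independent of $Z'$ and of the data.

An *additive ensemble* is the special case
$$\hat f=\delta+A\big(Y-Z'-\delta(\mathcal X),\,\xi\big),\qquad \delta\sim P,\quad Z'\sim\mathcal N(0,sI), \tag{2}$$
where $\delta$, $Z'$, $\xi$ and the data are independent. The *learner* $A$ is arbitrary. It may depend on $\mathcal X$, $s$ and $P$, and may use unlimited computation. Taking $A=\ell$ gives the *lazy* baselearner $\hat f_{\rm lazy}$. For a GP prior this is an exact posterior sample, by Matheron's rule [6].

**Table 1:** Ensembles from [1, 3], with homoscedastic observation noise.

| Method | Width | Form (1) | Form (2) |
|---|---|---|---|
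| NTKGP-param, with $\delta$ the whole initial function | infinite | yes | yes |
| RP-fn | any | yes | yes |
| $f_t-f_0+f^*$, with $f^*$ an independent prior draw | any | yes | yes |
| NTKGP-param, NTKGP-fn, NTKGP-Lin, RP-param | finite | yes | not in general |

## 3 Converse to the posterior interpretation

All proofs are in Appendix B.

### 3.1 Exact posterior samples

Our first result makes no assumption about the learner or the prior.

**Proposition 1.** *Fix $\mathcal X$ and any prior $P$. Suppose that a label-perturbed ensemble gives $\hat f(\mathcal X)$ the posterior law of $f(\mathcal X)$ for every label vector in a set of positive Lebesgue measure. Then $f(\mathcal X)$ is Gaussian under $P$, possibly degenerate. If this holds for every $\mathcal X$, then $P$ is a GP.*

So no method in Table 1 samples the posterior of a non-Gaussian prior, such as that of a typical finite Bayesian neural network. Exact equality is a fragile requirement, however, and Proposition 1 leaves room for a very good approximation. We now rule this out for additive ensembles.

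### 3.2 Measuring the departure from the posterior

An exact posterior sample has risk $2R_{\rm Bayes}$. We therefore define the *excess* of an ensemble as
$$\mathcal E=\mathbb E\|\hat f-f\|^2-2R_{\rm Bayes}.$$
Let $m_{\rm ens}$ be the ensemble mean given the data. Let $V_{\rm ens}$ and $V_{\rm post}$ be the total variances of the ensemble and of the posterior. For an additive ensemble put $Y'=\delta(\mathcal X)+Z'$, which is an independent copy of $Y$ given $\mathcal X$.

**Proposition 2.** *Every additive ensemble satisfies*
$$\mathcal E=\mathbb E\|m_{\rm ens}-m\|^2+\mathbb E[V_{\rm ens}-V_{\rm post}]=\mathbb E\big\|m(Y)-m(Y')-A(Y-Y',\xi)\big\|^2. \tag{3}$$

The first expression is squared bias plus surplus variance, so $\mathcal E=0$ whenever the ensemble has the correct predictive means and variances. The second expression shows that $\mathcal E\ge0$. This is the inequality of [12], and it is akin to the conservativeness results of [1, 8]. For a GP prior we have $m=\ell$, so (3) also shows that $\ell$ is the only exact learner.

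### 3.3 Approximately Bayesian ensembles

We now state the main result. Write $\mathcal G(s)$ and $\mathcal E(s)$ for the on-sample gain and excess at noise variance $s$. The learner may change with $s$. If labels are averages of repeated measurements, then doubling $s$ means halving the number of measurements.

**Proposition 3.** *For every prior of finite variance, every $\mathcal X$, every additive ensemble and every $s>0$,*
$$\mathcal G(s)\le\mathcal G(2s)+\tfrac76\,\mathcal E(s),\qquad\text{and hence}\qquad \mathcal G(s)\le\tfrac76\sum_{k\ge0}\mathcal E(2^ks). \tag{4}$$
*Moreover, $f(\mathcal X)$ can be coupled with a Gaussian vector $G$ so that*
$$\mathbb E\|f(\mathcal X)-G\|^2\le\tfrac{14}{3}\sum_{k\in\mathbb Z}\mathcal E(2^ks). \tag{5}$$

In words, whenever Bayesian inference pulls further ahead of kernel regression, every additive ensemble is biased or overdispersed by a comparable amount. The bound also controls the baselearners themselves, and the gain at test points. We write $\mathcal G_n$ and $\mathcal E_n$ for the test gain and test excess with $n$ training points and noise variance $s$.

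**Corollary 1.** *Let $T=\sum_{k\ge0}\mathcal E(2^ks)$, computed on-sample for $N$ inputs.*

*(a) With the same $\delta$ and $Z'$ in both baselearners, $\mathbb E\|\hat f-\hat f_{\rm lazy}\|^2\le 7T$.*

*(b) If the inputs are i.i.d. and $\Theta(x,x)\le b^2$ for all $x$, then $\mathcal G_{N-1}\le\frac76(1+b^2/s)^2\,\mathbb E[T]/N$.*

### 3.4 Learning curves

The hypothesis of Corollary 1 concerns the training inputs and a range of noise levels. For bounded priors we can instead fix the noise and use test errors throughout.

**Proposition 4.** *Suppose that $|f|\le b$ almost surely. For every input law, every additive ensemble and every $N\ge1$,*
$$\mathcal G_N\le\frac76\Big(1+\frac{b^2}{s}\Big)^2\left[\mathcal E_N+\big(1+e^{4b^2/s}\big)\sum_{n=1}^N\frac{\mathcal E_n}{n}\right]. \tag{6}$$

The sum is the area between the learning curve of a baselearner and that of an exact posterior sample, plotted against $\log n$. A large gain over kernel regression forces a large area or a large final excess.

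### 3.5 The best possible learner

By (3), the excess is smallest for the learner $A^*=\mathbb E[f-\delta\mid Y-Y']$. Let $\mathcal E^*(s)$ be its on-sample excess, and let $R^*(s)=2R_{\rm Bayes}(s)+\mathcal E^*(s)$ be its risk.

**Proposition 5.** *For every prior of finite variance and every $t>0$,*
$$\int_0^tR^*(1/u)\,du\le\int_0^t2R_{\rm Bayes}(2/u)\,du,\qquad \int_0^\infty\mathcal E^*(s)\frac{ds}{s}\le2\log2\cdot\operatorname{tr}\Theta_{\mathcal X\mathcal X}. \tag{7}$$

Thus, cumulatively, an untrainable prior function need cost no more than a doubling of the noise variance.

The excess of $A^*$ depends only on the prior, so (5) has a form that does not mention ensembles. Let $h$ denote differential entropy and $W_2$ the quadratic Wasserstein distance.

**Corollary 2.** *Let $P$ be any law on $\mathbb R^N$ with finite variance, and let $Y_s,Y_s'$ be independent with law $P*\mathcal N(0,sI)$. Then*
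$$\inf_{\gamma\ {\rm Gaussian}}W_2^2(P,\gamma)\le27\int_0^\infty\Big[h\Big(\frac{Y_s-Y_s'}{\sqrt2}\Big)-h(Y_s)\Big]ds .$$

For symmetric $P$, the integrand is the Shannon–Stam deficit studied in [13, 15–17]. Integrating it along the heat flow removes the need for their regularity assumptions.

## 4 Examples

**One active coordinate.** Let $f(\mathcal X)$ be uniform on the $2N$ signed coordinate vectors. Then $\Theta_{\mathcal X\mathcal X}=I/N$ and $R_{\rm ker}=s/(s+1/N)$. Take $s\in[N^{-1/2},2N^{-1/2}]$ and let $N\to\infty$. Rounding to the nearest integer vector recovers $f(\mathcal X)$ from $Y$, and $(f-\delta)(\mathcal X)$ from $Y-Y'$, with vanishing mean squared error. Hence $\mathcal G(s)\to1$ and $\mathcal E^*(s)\to0$, uniformly on this interval.

So the excess at a single noise level cannot bound the gain. The ensemble must fail while the features are being learned, but it can recover afterwards.

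The same example limits the constant in (4). Suppose that $\mathcal G(s)\le c\sum_{k\ge0}\mathcal E^*(2^ks)$ always holds. Integrating over the interval against $ds/s$ and using (7) gives $\log2\le2c\log2$. The best constant therefore lies in $[1/2,7/6]$.

**Parities.** Let the inputs be uniform on a hypercube, and let $f$ be one of $M$ parity functions with a random sign, chosen uniformly. Given $\mathcal X$, kernel predictions lie in a subspace of dimension at most $N$. Since parities are orthonormal, the test risk satisfies $R_{\rm ker}\ge1-N/M$.

Two candidates disagree at a random input with probability at least $1/2$. The Bhattacharyya and union bounds for maximum likelihood then give
$$R_{\rm Bayes}\le8M\Big(\frac{1+e^{-1/(2s)}}{2}\Big)^N.$$
For a suitable $c_s$ and $N=\lceil c_s\log M\rceil$, we obtain $\mathcal G_N\to1$ as $M\to\infty$. By Proposition 4, the quantity $\mathcal E_N+\sum_{n\le N}\mathcal E_n/n$ stays above a positive constant that depends only on $s$. This holds for every architecture and optimiser used as the learner.

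## 5 Discussion

We showed that the lazy regime is necessary for the posterior interpretation of [1]. Label-perturbed ensembles are exact only for Gaussian priors. Additive ensembles can follow the posterior along the whole learning curve only when there is little to gain from feature learning.

Our results have limitations. They concern regression with homoscedastic Gaussian noise, and the quantitative bounds average over functions drawn from the prior. Those bounds need $\delta$ to be independent of the learner's seed. The finite-width NTKGP methods build $\delta$ from the network's own Jacobian, so they are covered only by Proposition 1. Standard deep ensembles do not perturb labels and are not covered. Finally, the constant in (6) is exponential in $b^2/s$, and we have not found the best constant in (4).

A natural next question is how much of the prior function must be allowed to adapt to the data before these bounds can be escaped.

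## A Recap of facts about Gaussian noise

For a random element $\phi$ of a separable Hilbert space, write $\|\phi\|_2^2=\mathbb E\|\phi\|^2$ and $\operatorname{Var}(\phi\mid O)=\mathbb E\big[\|\phi-\mathbb E[\phi\mid O]\|^2\mid O\big]$. In (F2) and (F3), $F$ is a centred random vector of finite variance.

**(F1) Mehler's formula.** Let $U,V$ be jointly Gaussian, each standard, with cross-covariance $\rho I$. Hermite components of $u(U)$ and $v(V)$ of different degrees are orthogonal. The components of degree $j$ satisfy $|\mathbb E\langle u_j,v_j\rangle|\le|\rho|^j\|u_j\|_2\|v_j\|_2$.

**(F2) Information and estimation [18].** Let $I_F(t)$ be the mutual information between $F$ and $F+\mathcal N(0,I/t)$. Let $M_F(t)$ be the least mean squared error for estimating $F$ from this observation. Then $I_F(t)=\frac12\int_0^tM_F(u)\,du$. The function $M_F$ is nonincreasing, from $M_F(0+)=\mathbb E\|F\|^2$ to $M_F(\infty)=0$.

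**(F3) Innovations [19].** Let $\mathsf Y_t=tF+W_t$, where $W$ is an independent Brownian motion. The endpoint $\mathsf Y_t$ is sufficient for $F$ given the path up to time $t$. Let $\mathsf m_t$ and $\Gamma_t$ be the posterior mean and covariance. Then $B_t=\mathsf Y_t-\int_0^t\mathsf m_u\,du$ is a Brownian motion in the filtration of $\mathsf Y$, and $\mathsf m_t=\int_0^t\Gamma_u\,dB_u$. As $t\to\infty$, $\mathsf m_t\to F$ in $L^2$.

## B Proofs

### B.1 Proof of Proposition 1

The argument uses zeros of entire functions, as in Cramér's decomposition theorem [20]. Let $F=f(\mathcal X)$. For bounded measurable $\varphi:\mathbb R^N\to\mathbb C$ and $z\in\mathbb C^N$, define
$$p_\varphi(z)=\mathbb E\Big[\varphi(F)\exp\Big(-\frac1{2s}\sum_n(z_n-F_n)^2\Big)\Big].$$
This function is entire, and $|p_\varphi(z)|\le\sup|\varphi|\,e^{\|\operatorname{Im}z\|^2/(2s)}$. The posterior expectation of $\varphi$ at labels $y$ is $p_\varphi(y)/p_1(y)$.

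By (1), the ensemble expectation $q_\varphi(y)$ of $\varphi(\hat f(\mathcal X))$ is a bounded function convolved with a Gaussian density. It too extends to an entire function. By hypothesis $p_\varphi=q_\varphi p_1$ on a real set of positive measure, and hence on all of $\mathbb C^N$.

Suppose that $p_1(z)=0$ for some $z$. Then $p_\varphi(z)=0$ for every $\varphi$. But choosing $\varphi$ to cancel the phase of the exponential gives $p_\varphi(z)>0$. So $p_1$ has no zeros.

It follows that $p_1=e^Q$, with $Q$ entire and $\operatorname{Re}Q(z)\le\|z\|^2/(2s)$. The Borel–Carathéodory inequality, applied on each complex line through the origin, shows that $Q$ is a polynomial of degree at most two. On $\mathbb R^N$ the function $p_1$ is proportional to the density of $Y$, so $Y$ is Gaussian. Dividing its characteristic function by that of $Z$ shows that $F$ is Gaussian. ∎

### B.2 Proof of Proposition 2

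Given the data, $\hat f$ and $f$ are independent. Therefore
$$\mathbb E\|\hat f-f\|^2=\mathbb E\|m_{\rm ens}-m\|^2+\mathbb EV_{\rm ens}+\mathbb EV_{\rm post}.$$
Since $\mathbb EV_{\rm post}=R_{\rm Bayes}$, the first identity follows. Next,
$$f-\hat f=[f-m(Y)]-[\delta-m(Y')]+[m(Y)-m(Y')-A(Y-Y',\xi)].$$
Given $(\mathcal X,Y,Y',\xi)$, the first two brackets are independent and centred, and the third is constant. The three are therefore orthogonal. The first two each have mean square $R_{\rm Bayes}$. ∎

### B.3 A noise stability lemma

The next lemma is the key step. If differences of a function can be computed from differences of its arguments, then the nonlinear part of the function survives a doubling of the noise. Related projection inequalities appear in [14], and Hermite expansions are used to test linearity in [21].

**Lemma 1.** *Let $F\in\mathbb R^N$ have finite variance, let $Z\sim\mathcal N(0,sI)$ be independent of $F$, and put $Y=F+Z$. Let $(F',Z',Y')$ be an independent copy. For a square-integrable Hilbert-valued function $m(Y)$, define*
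$$\Delta=\min_A\|m(Y)-m(Y')-A(Y-Y')\|_2^2,\qquad K=s^{-1}\mathbb E[m(Y)Z^\top].$$
*Put $\phi(Y)=m(Y)-KY$ and $\tilde Y=Y-Z'$. Then*
$$\mathbb E\operatorname{Var}\big(\phi(Y)\mid\tilde Y\big)\le\tfrac76\,\Delta .$$

*Proof.* Replacing $m$ by $\phi$ does not change $\Delta$, because a linear term can be absorbed into $A$. We may also subtract a constant. We then have $\mathbb E\phi(Y)=0$ and $\mathbb E[\phi(Y)Z^\top]=0$.

Let $A$ be the minimiser for $\phi$. It is a conditional expectation, and exchanging the two copies shows that it is odd. Put $g=\phi(Y)-\phi(Y')-A(Y-Y')$, so that $\|g\|_2^2=\Delta$. Define
$$u=\mathbb E[\phi(Y)\mid Z],\qquad v=-\mathbb E[\phi(Y')\mid Z'],\qquad a=\mathbb E[A(Y-Y')\mid Z,Z'].$$
The functions $u$ and $v$ have no Hermite components of degree 0 or 1. Since $F-F'$ is symmetric, $a$ is an odd function of $Z-Z'$.

Because $Y-Y'=\tilde Y-F'$, the variable $\mathbb E[A(Y-Y')\mid F,Z,Z']$ is a function $A_1(\tilde Y)$. Set
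$$g_0=\mathbb E[g\mid Z,Z']=u+v-a,\qquad g_1=\mathbb E[g\mid F,Z,Z']-g_0 .$$
Then $\|g_0\|_2^2+\|g_1\|_2^2\le\Delta$, and
$$\phi(Y)-A_1(\tilde Y)=g_1+(u-a).$$
The two terms on the right are orthogonal, since $\mathbb E[g_1\mid Z,Z']=0$. It therefore suffices to prove
$$\|u-a\|_2^2\le\tfrac76\|u+v-a\|_2^2 .$$

We check this in each Hermite degree $j$. Note that $u_j$ and $v_j$ are orthogonal and have the same norm $\nu$.

- For even $j$ we have $a_j=0$, and the two squared norms are $\nu^2$ and $2\nu^2$.
- For $j=1$ we have $u_j=v_j=0$, and the two norms are equal.
- For odd $j\ge3$, exchanging $Z$ and $Z'$ gives $\mathbb E\langle u_j,a_j\rangle=\mathbb E\langle v_j,a_j\rangle=:\beta$. The correlation of $Z$ with $Z-Z'$ is $1/\sqrt2$, so (F1) gives $|\beta|\le\nu\|a_j\|_2/\sqrt8$. Hence
$$7\|u_j+v_j-a_j\|_2^2-6\|u_j-a_j\|_2^2=8\nu^2-16\beta+\|a_j\|_2^2\ge\big(\sqrt8\,\nu-\|a_j\|_2\big)^2\ge0 .$$

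Summing over $j$ completes the proof. ∎

When $m$ is the posterior mean, averaging the learner over $\xi$ in (3) shows that $\Delta\le\mathcal E$ for each fixed $\mathcal X$.

### B.4 Proof of Proposition 3

Apply Lemma 1 with $F=f(\mathcal X)$ and $m=\mathbb E[F\mid Y]$. We have
$$sK=\mathbb E[mY^\top]-\mathbb E[mF^\top]=\mathbb E[FF^\top]-\mathbb E[mm^\top]=\mathbb E\operatorname{Cov}(F\mid Y).$$
This is at most the error covariance $sI$ of the estimator $Y$. So $K$ is symmetric and $0\preceq K\preceq I$.

**Proof of (4).** The vector $\tilde Y=F+Z-Z'$ is an observation of $F$ with noise variance $2s$. Let $\tilde m$ and $\tilde\ell$ be its posterior mean and kernel ridge regressor.

Since $Z'$ is independent of $(F,Y)$, we have $\mathbb E[m\mid\tilde Y]=\tilde m$. By the symmetry between $Z$ and $-Z'$, we have $\mathbb E[Y\mid\tilde Y]=\frac12(\tilde Y+\tilde m)$. Writing $e=\phi-\mathbb E[\phi\mid\tilde Y]$, we obtain
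$$m=(I-\tfrac12K)\,\tilde m+K(Y-\tfrac12\tilde Y)+e,\qquad \mathbb E[e\mid\tilde Y]=0,\qquad \|e\|_2^2\le\tfrac76\mathcal E(s). \tag{8}$$

Let $\ell'=(I-\frac12K)\tilde\ell+K(Y-\frac12\tilde Y)$, which is linear in $(Y,Z')$. Then
$$m-\ell'=(I-\tfrac12K)(\tilde m-\tilde\ell)+e .$$
The two terms are orthogonal and $I-\frac12K$ is a contraction. Hence $\|m-\ell'\|_2^2\le\mathcal G(2s)+\frac76\mathcal E(s)$.

Averaging $\ell'$ over $Z'$ gives a linear function of $Y$ that is at least as close to $m$. The closest linear function of $Y$ is $\ell$, so the first inequality in (4) follows.

By (F2), $\mathcal G(s)\le\mathbb E\|F\|^2-M_F(1/s)\to0$ as $s\to\infty$. Iterating the first inequality therefore gives the second.

**Proof of (5).** We couple $F$ to a Gaussian by replacing $\Gamma_u$ in (F3) with its mean, a device also used in [17]. Let
$$G=\int_0^\infty(\mathbb E\Gamma_u)\,dB_u .$$
This integral converges because $\int_0^\infty\mathbb E\|\Gamma_u\|_{\rm HS}^2\,du=\mathbb E\|F\|^2$. Its integrand is deterministic, so $G$ is Gaussian. Moreover,
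$$\mathbb E\|F-G\|^2=\int_0^\infty\mathbb E\|\Gamma_u-\mathbb E\Gamma_u\|_{\rm HS}^2\,du .$$

For $t=1/s$ we may take $Y=\mathsf Y_t/t$ and $\tilde Y=2\mathsf Y_{t/2}/t$. Indeed, $Y-\tilde Y$ is then $\mathcal N(0,sI)$ and independent of $(F,Y)$. By (F3) and stochastic Fubini,
$$m-\tilde m=\int_{t/2}^t\Gamma_u\,dB_u,\qquad Y-\mathbb E[Y\mid\tilde Y]=\frac1t\int_{t/2}^t\big(I+(t-u)\Gamma_u\big)\,dB_u .$$
Consequently
$$e=\int_{t/2}^t\big(C_u\Gamma_u-K/t\big)\,dB_u,\qquad C_u=I-(1-u/t)K\succeq\tfrac12I .$$
The matrices $C_u$ and $K$ are deterministic. The Itô isometry and (8) therefore give
$$\frac14\int_{t/2}^t\mathbb E\|\Gamma_u-\mathbb E\Gamma_u\|_{\rm HS}^2\,du\le\|e\|_2^2\le\tfrac76\,\mathcal E(1/t).$$
This holds for every $t>0$. Summing over $t=1/(2^ks)$ for $k\in\mathbb Z$ proves (5). ∎

### B.5 Proof of Corollary 1

(a) Since $\ell$ is linear,
$$\hat f-\hat f_{\rm lazy}=\big[A(Y-Y',\xi)-m(Y)+m(Y')\big]+\big[(m-\ell)(Y)-(m-\ell)(Y')\big].$$
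The brackets have mean squares $\mathcal E(s)$ and $2\mathcal G(s)$. By (4), the mean square of their sum is at most $2\mathcal E(s)+4\mathcal G(s)\le7T$.

(b) Let $m_i,\ell_i$ be the predictions at $x_i$, and let $m_{-i},\ell_{-i}$ be the same predictions made without the label $y_i$. The one-step update for linear prediction is
$$\ell_i=\ell_{-i}+\frac{v_i}{v_i+s}(y_i-\ell_{-i}),$$
where $v_i\le b^2$ is the mean squared error of $\ell_{-i}$ given $\mathcal X$. Both $m_i$ and $y_i$ have conditional mean $m_{-i}$ given the other labels $Y_{-i}$. Hence
$$m_{-i}-\ell_{-i}=(1+v_i/s)\,\mathbb E[m_i-\ell_i\mid Y_{-i}].$$
Square this identity, apply Jensen's inequality, sum over $i$ and average over $\mathcal X$. This gives $N\mathcal G_{N-1}\le(1+b^2/s)^2\,\mathbb E\,\mathcal G(s)$. Now apply (4). ∎

### B.6 Proof of Proposition 4

Put $\eta=(1+e^{4b^2/s})^{-1}$ and $C=(1+b^2/s)^2$. We first show that deleting a fraction $\eta$ of the labels loses no more than doubling the noise. The coordinatewise comparison with erasures follows [22], and the bound for Gaussian mixtures follows [23].

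**Lemma 2.** *In the setting of Lemma 1, suppose that $|F_i|\le b$ for all $i$. Let the random set $S$ contain each index independently with probability $q\ge1-\eta$. Then every square-integrable Hilbert-valued $\phi(Y)$ satisfies*
$$\mathbb E\operatorname{Var}(\phi\mid S,Y_S)\le\mathbb E\operatorname{Var}(\phi\mid\tilde Y).$$

*Proof.* First take $N=1$. Let $\psi$ be a function of $Y$, and put $w=\mathbb E\operatorname{Var}(\psi\mid F)$. Conditioning also on $F$ and using (F1) gives
$$\mathbb E\operatorname{Var}(\psi\mid\tilde Y)\ge\mathbb E\operatorname{Var}(\psi\mid\tilde Y,F)\ge w/2 .$$
For $c,c'\in[-b,b]$, the $\chi^2$ divergence between $\mathcal N(c',s)$ and $\mathcal N(c,s)$ is at most $e^{4b^2/s}-1$. By Cauchy–Schwarz,
$$\big\|\mathbb E[\psi\mid F=c']-\mathbb E[\psi\mid F=c]\big\|^2\le(e^{4b^2/s}-1)\operatorname{Var}(\psi\mid F=c).$$
Averaging over independent copies $c,c'$ of $F$ gives $\operatorname{Var}(\mathbb E[\psi\mid F])\le\frac12(e^{4b^2/s}-1)w$. Hence $\operatorname{Var}\psi\le w/(2\eta)$, and
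$$\mathbb E\operatorname{Var}(\psi\mid\tilde Y)\ge\eta\operatorname{Var}\psi. \tag{9}$$

For general $N$, we replace the noisy observations $\tilde Y_i$ by randomly erased ones, one coordinate at a time. At step $i$, let $O$ be the current observations of the other coordinates, including their erasure pattern. Put $\psi=\mathbb E[\phi\mid O,Y_i]$.

Given $O$, the variable $F_i$ still lies in $[-b,b]$, and $Z_i,Z_i'$ are still independent noises. So (9) applies conditionally on $O$. The mean squared error in estimating $\phi$ from $(O,\tilde Y_i)$ is
$$\|\phi-\psi\|_2^2+\mathbb E\operatorname{Var}(\psi\mid O,\tilde Y_i)\ \ge\ \|\phi-\psi\|_2^2+(1-q)\,\mathbb E\operatorname{Var}(\psi\mid O).$$
The right side is the error when $Y_i$ is revealed with probability $q$. So no replacement increases the error. ∎

Let $m_n$ be the posterior mean after $n$ examples. For $k\le n$, define the innovations
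$$J_{k,n}=\big(y_i-m_k(x_i)\big)_{k<i\le n}.$$
Conditionally on $x_1,\dots,x_n$, regress $m_n(x)-m_k(x)$ linearly on $J_{k,n}$, separately for each $x$. Call the residual function $e_{k,n}$, and put $\epsilon(k,n)=\mathbb E\|e_{k,n}\|^2$.

**Step 1: the updates are nearly linear.** Fix $n$ inputs, and take $K$ and $\phi$ from Lemma 1 with $m=m_n\in L^2(\mu)$. Let $m_S$ be the posterior mean given the examples in $S$, and let $K_{S^c}$ consist of the columns of $K$ outside $S$. Then
$$\phi-\mathbb E[\phi\mid Y_S]=m_n-m_S-K_{S^c}\big(Y_{S^c}-m_S(\mathcal X_{S^c})\big).$$
By exchangeability, the mean square of this expression, averaged over the inputs, is at least $\epsilon(|S|,n)$. Lemmas 1 and 2 now give
$$\mathbb E\,\epsilon\big({\rm Bin}(n,q),\,n\big)\le\tfrac76\,\mathcal E_n\qquad\text{whenever }q\ge1-\eta. \tag{10}$$

**Step 2: ridge regression does not amplify errors.** We use a leave-one-out argument, as in [24]. Fix a function $e\in L^2(\mu)$ and a kernel whose diagonal is at most $b^2$. Let $Le$ be the kernel ridge regression of $e$, with ridge $s$, on $r$ i.i.d. inputs. We claim that
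$$\mathbb E\|e-Le\|^2\le C\|e\|^2. \tag{11}$$

Add the test input to the sample. Let $\mathbf e$ be the vector of the $r+1$ values of $e$, and let $\Lambda$ be the Gram matrix plus $sI$. The residual at point $i$, when that point is left out, is $(\Lambda^{-1}\mathbf e)_i/(\Lambda^{-1})_{ii}$. We have
$$1/(\Lambda^{-1})_{ii}\le\Lambda_{ii}\le b^2+s,\qquad |\Lambda^{-1}\mathbf e|\le|\mathbf e|/s .$$
So the squared residuals sum to at most $C|\mathbf e|^2$. Taking expectations and using exchangeability proves (11).

**Step 3: from Bayes to kernel regression.** Let $H(n)$ be the least test risk among predictors of the form
$$m_n+(\text{a linear function of }J_{n,N}),$$
where the linear map may depend on the inputs. Then $H(0)=R_{\rm ker}$ and $H(N)=R_{\rm Bayes}$. We claim that
$$H(k)\le H(n)+C\,\epsilon(k,n)\qquad\text{for }k\le n\le N. \tag{12}$$

The optimal predictor for $H(n)$ applies kernel ridge regression to $J_{n,N}$. Its kernel is the covariance of $f-m_n$ given $x_1,\dots,x_n$, whose diagonal is at most $b^2$. Let $L$ be the corresponding operator from Step 2, on the inputs $x_{n+1},\dots,x_N$. The error of this predictor is linear in $f-m_n$ and in the later noises. It therefore has mean zero given all the inputs and the first $n$ labels.

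Now replace $m_n$ by $m_n-e_{k,n}$ throughout this predictor. The function $m_n-e_{k,n}$ equals $m_k$ plus a linear function of $J_{k,n}$, so the new predictor is admissible for $H(k)$.

The error changes by $(I-L)e_{k,n}$. This is a function of the inputs and the first $n$ labels, so it is orthogonal to the old error. The later inputs are independent of $e_{k,n}$ and of the kernel. Applying (11) conditionally on the first $n$ examples proves (12).

**Step 4: summation.** Let $U$ be uniform on $[0,\eta]$, and define a random decreasing sequence by
$$n_0=N,\qquad n_1\sim{\rm Bin}(n_0,e^{-U}),\qquad n_{j+1}\sim{\rm Bin}(n_j,e^{-\eta})\quad(j\ge1).$$
It reaches zero almost surely, and every retention probability is at least $1-\eta$. Summing (12) along the sequence and applying (10) gives
$$\mathcal G_N=H(0)-H(N)\le\tfrac76\,C\Big(\mathcal E_N+\sum_{n=1}^N\mathcal E_n\sum_{j\ge1}\mathbb P(n_j=n)\Big).$$
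Given $U$, we have $n_j\sim{\rm Bin}(N,e^{-U-(j-1)\eta})$ for $j\ge1$. Hence
$$\sum_{j\ge1}\mathbb P(n_j=n)=\frac1\eta\int_0^\infty\binom Nn e^{-nu}(1-e^{-u})^{N-n}\,du=\frac1{\eta n}.$$
This proves (6). ∎

### B.7 Proofs of Proposition 5 and Corollary 2

Let $F'=\delta(\mathcal X)$ and $V=(F-F')/\sqrt2$. The vector $O=(Y-Y')/\sqrt2$ observes $V$ with noise variance $s=1/t$. Thus $R^*(1/t)=2M_V(t)$, while $R_{\rm Bayes}(1/t)=M_F(t)$.

Since $F$ and $F'$ are independent,
$$I_V(t)=I(F,F';O)\le I(F;O\mid F')+I(F';O\mid F)=2I_F(t/2).$$
By (F2), this is the first inequality in (7).

Next put $D(t)=I_V(t)-I_F(t)=h(O)-h(Y)$. By (F2), $D(t)=\frac14\int_0^t\mathcal E^*(1/u)\,du$. Tonelli's theorem then gives
$$\int_0^\infty\mathcal E^*(s)\frac{ds}s=4\int_0^\infty\frac{D(t)}{t^2}\,dt=4\int_0^\infty D(1/s)\,ds. \tag{13}$$
The function $\iota(t)=I_F(t)/t$ is nonincreasing, from $\frac12\operatorname{tr}\Theta_{\mathcal X\mathcal X}$ to $0$. The bound on $I_V$ gives $D(t)/t\le\iota(t/2)-\iota(t)$. By Frullani's formula, (13) is at most
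$$4\int_0^\infty\big(\iota(t/2)-\iota(t)\big)\frac{dt}t=2\log2\cdot\operatorname{tr}\Theta_{\mathcal X\mathcal X}.$$
This proves Proposition 5.

For Corollary 2, apply (5) to the learner $A^*$ and average over $s\in[1,2]$ against $ds/(s\log2)$. By (13),
$$\inf_{\gamma\ {\rm Gaussian}}W_2^2(P,\gamma)\le\frac{56}{3\log2}\int_0^\infty D(1/s)\,ds ,$$
and $56/(3\log2)<27$. ∎
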